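# Which Uncertainty Sets Preserve Small Formulations of 0–1 Programs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under budgeted cost uncertainty, a tight linear programming formulation of a 0–1 problem yields a tight formulation of its robust counterpart that is only polynomially larger. The reason is that the worst-case cost is the minimum of a short list of affine functions. We prove an approximate converse for every compact set of nonnegative cost deviations on $n$ variables. Suppose that every nominal problem with a tight formulation of size $s$, possibly having further variables with certain costs, has a robust formulation of size polynomial in $n$ and $s$ with integrality gap at most $\rho$ for all nonnegative nominal costs. Then the worst-case cost is approximated within a factor $O(\rho)$ by the minimum of $n^{O(\log n)}$ affine functions, and within $O(\rho\log n)$ by the minimum of polynomially many. Under a circuit lower bound assumption for the clique problem, the first conclusion also follows from any polynomial $\rho$-approximation algorithm. The exact converse is false: we construct uncertainty polytopes that preserve polynomial-size exact formulations, although an exact list, or an exact deterministic oracle algorithm, needs $2^{\Omega(\sqrt n)}$ nominal problems.

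**Key words.** Robust optimization – Extended formulations – Disjunctive programming – Integrality gap

## 1. Introduction

The tractability of a robust 0–1 problem depends heavily on its uncertainty set. Bertsimas and Sim [3] solve the budgeted problem through $n+1$ nominal problems. Atamtürk [1] allows a weighted budget and assembles the nominal problems into one linear program, so that the strength of a nominal formulation passes to the robust problem at a polynomial cost in size. Shorter lists of nominal problems, and lists for other sets, are given in [15, 18, 21]. For scenario sets and general ellipsoids there are inapproximability results or oracle lower bounds instead [5, 13]; see [6] for a survey. These results concern particular families of sets. Here the uncertainty set is arbitrary.

### 1.1. Problem description

Let $\mathcal U\subseteq\mathbb R^n_+$, $n\ge2$, be a nonempty compact set of cost deviations, and let
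$$f(x)=\max\{u'x: u\in\mathcal U\},\qquad x\in\{0,1\}^n .$$
The function $f$ is monotone and subadditive. A *nominal set* is a nonempty set $\mathcal F$ of 0–1 vectors $v=(x,z)$, where $x\in\{0,1\}^n$ and $z$ consists of any number of variables with certain costs. The robust counterpart is
$$\operatorname{opt}(a)=\min\{a'v+f(x): v\in\mathcal F\}.\tag{1}$$

A *formulation of size $s$* of a polyhedron is a linear system that projects onto it and has at most $s$ inequalities, $s\geq 1$. Equations and auxiliary variables are free. A formulation of $\operatorname{conv}(\mathcal F)$ is called *tight*.

A *robust formulation* is a formulation of a polyhedron $\mathcal Q$ that contains $(v,f(x))$ for all $v\in\mathcal F$. It may depend on $\mathcal F$ and $\mathcal U$ in any way, but not on $a$. It is *$\rho$-tight* if
$$\operatorname{opt}(a)\le\rho\,\inf\{a'v+\xi:(v,\xi)\in\mathcal Q\}\qquad\text{for all }a\ge0 .$$
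It is *exact* if $\mathcal Q=\operatorname{conv}\{(v,\xi):v\in\mathcal F,\ \xi\ge f(x)\}$.

A *decomposition* of $\mathcal U$ with *length* $L$ and *ratio* $r$ is a list of affine functions $\ell_1,\dots,\ell_L$ with nonnegative coefficients such that
$$f(x)\le\min_k\ell_k(x)\le r f(x)\qquad\text{for all }x\in\{0,1\}^n.\tag{2}$$
The budget sets of [1, 3] have decompositions of length $n+1$ and ratio 1.

### 1.2. Motivation and outline

Theorems 4 and 6 of [1] give robust formulations whose size is polynomial in that of the nominal formulation. We ask which uncertainty sets admit such a theorem. A short decomposition suffices, but it is not clear that one is needed. A formulation of size $s^{100}$ may multiply nominal constraints together, apply lift-and-project, or use the nominal system in ways that no oracle algorithm can. To exclude all of this, one must build from an unstructured set $\mathcal U$ an integral polytope with a small formulation whose robust counterpart needs a superpolynomially larger one.

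Section 2 relates decompositions to formulations and to coverings by halfspaces. Section 3 carries out the construction. It shows that if $\mathcal U$ admits $\rho$-tight robust formulations of size $(ns)^{O(1)}$ for all nominal sets, then it has a decomposition of ratio $O(\rho)$ and length $n^{O(\log n)}$. With quasi-polynomial dependence on $n$, the result is an equivalence (Corollary 1):

> A family of uncertainty sets admits $O(\rho)$-tight robust formulations of size $2^{\operatorname{polylog}n}s^{O(1)}$ for all nominal sets if and only if it has decompositions of ratio $O(\rho)$ and length $2^{\operatorname{polylog}n}$.

In this sense the disjunctive formulation of [1] is optimal, up to a constant factor in strength, for every uncertainty set. The statement is unconditional. Theorem 3 is a conditional counterpart for algorithms that may read the nominal formulation.

Section 4 shows that some loss in the ratio is unavoidable. For the polytopes constructed there, exact formulations carry over with a polynomial increase in size, while every decomposition of ratio 1 has length $2^{\Omega(\sqrt n)}$. We conclude in Section 5.

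The closest results in robust optimization that we know are the oracle bounds of Buchheim [5], which concern specific hard sets. Conforti, Di Summa and Faenza [8] prove a different optimality property of disjunctive formulations, concerning the number of auxiliary variables. Our converse is closer in spirit to the optimality of Sherali–Adams relaxations for constraint satisfaction [7, 14].

### 1.3. Notation

We write $[1,n]=\{1,\dots,n\}$ and $e_i$ for a unit vector, and we identify 0–1 vectors with their supports. Logarithms written $\log$ have base 2. Two standard facts are used throughout.

* The convex hull of the union of polyhedra with a common recession cone and formulations of sizes $s_k$ has a formulation of size $\sum_k(s_k+1)$ [2].
* Suppose that a polyhedron has a formulation of size $s$. Then the values of affine functions that are nonnegative on it, taken at points of it, form a matrix of nonnegative rank at most $s+1$ [22].

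## 2. Decompositions

The first observation is the construction of [1], applied to an arbitrary list.

**Proposition 1.** *If $\mathcal U$ has a decomposition of length $L$ and ratio $r$, and $\mathcal F$ has a tight formulation of size $s$, then there is an $r$-tight robust formulation of size $L(s+2)$.*

*Proof.* Take the convex hull of the sets $\{(v,\xi):v\in\operatorname{conv}(\mathcal F),\ \xi\ge\ell_k(x)/r\}$, $k\in[1,L]$. By (2) it contains every $(v,f(x))$ with $v\in\mathcal F$. For $a\ge0$ its optimal value is $\min_k\min_{v\in\mathcal F}(a'v+\ell_k(x)/r)\ge\operatorname{opt}(a)/r$. □

Fix $R\ge1$. Given $\theta>0$, call $x\in\{0,1\}^n$ *low* if $f(x)\le\theta$ and *high* if $f(x)\ge R\theta$. A vector $c\in\mathbb R^n_+$ is *admissible* if $c'x\ge1$ for all high $x$. It *covers* the points with $c'x<1$.

**Lemma 1.** *Let $\Lambda$ be a positive integer. Suppose that for every $\theta>0$ and every probability distribution on the low points, some admissible vector covers probability at least $1/\Lambda$. Then $\mathcal U$ has a decomposition of ratio $6R$ and length at most $n^3\Lambda+1$.*

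*Proof.* Fix $\theta$ and apply the assumption repeatedly to the uniform distribution on the low points not yet covered. Since $2^n(1-1/\Lambda)^{n\Lambda}<1$, at most $n\Lambda$ admissible vectors cover all low points. For each such vector $c$ put
$$\ell(x)=R\theta+(R+1)\theta\,c'x+\sum_{i:f(e_i)>\theta}f(e_i)x_i .$$

We check that $\ell\ge f$. Split the elements $i$ of $x$ with $f(e_i)\le\theta$ into inclusion-minimal groups of $c$-weight at least 1 and a remainder of weight below 1. There are at most $c'x$ groups. By admissibility the remainder has $f<R\theta$, and so does each group after one element is removed. Subadditivity gives $f(x)\le\ell(x)$. If $x$ is low and covered by $c$, then $\ell(x)\le3R\theta$.

Now use the at most $n^2$ positive thresholds $\theta=2^jf(e_i)$, $0\le j\le\lceil\log n\rceil$. If $f(x)>0$, one of them satisfies $f(x)\le\theta<2f(x)$. The additional function $\sum_if(e_i)x_i$ handles the points with $f(x)=0$. □

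## 3. Hard nominal problems

Let $c_0$ be a sufficiently large absolute integer. Fix $\rho\in\mathbb R$ with $1\le\rho\le n$, and integers $T\ge10$, $\tau\ge1$, $D\ge2$ with
$$K:=D^\tau\ge(nT)^{c_0T}.\tag{3}$$
Put
$$G=2\rho T\tau,\qquad R=4096\,T(G+2),\qquad t_0=\lfloor2\log(2n)\rfloor+1,\qquad\Lambda=2(8D)^{t_0}.$$

In Sections 3.1–3.3 we assume that the hypothesis of Lemma 1 fails. Scaling $\mathcal U$ affects neither ratios nor tightness, so we may assume that it fails for $\theta=1$. Thus there is a distribution $\mu_0$ on the low points such that every admissible vector covers probability less than $1/\Lambda$.

### 3.1. A stable set of scenarios

Every sufficiently heavy part of $\mu_0$ has a mean that, when doubled, dominates a mixture of high points. Different parts may need different high points, and a small formulation cannot list them all. We look for one small set of scenarios that serves many parts at once.

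Let
$$\mathcal Z=\{u\in\mathbb R^n_+:\ \mathbf 1'u=R,\ \ u'x\le f(x)\text{ for all }x\in\{0,1\}^n\}.$$
For $p\in[0,1]^n$, let $\mathcal W(p)$ consist of the vectors $w=\mathbb E[u]/R$, where $u$ is a finitely supported random element of $\mathcal Z$ with $\Pr[u_i>0]\le2p_i$ for all $i$. Grouping the outcomes by their supports shows that $\mathcal W(p)$ is a polytope. Its members are probability vectors with $w\le2p$. Mixing the random vectors gives, for any convex weights $\eta_k$,
$$w^k\in\mathcal W(p^k)\text{ for all }k\quad\Longrightarrow\quad\sum_k\eta_kw^k\in\mathcal W\Big(\sum_k\eta_kp^k\Big).\tag{4}$$

Given $w\in\mathcal W(p)$ and $I\subseteq\operatorname{supp}p$, define
$$h_I(y)=\sum_{i\notin I}w_i+\sum_{i\in I}w_i\,y_i/p_i .$$
These functions are affine, nonnegative and monotone on $\mathbb R^n_+$, and
$$\min_Ih_I(y)=\sum_{i\in\operatorname{supp}p}w_i\min\{1,y_i/p_i\}.\tag{5}$$

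**Lemma 2.** *There are a convex combination $p$ of low points, a vector $w\in\mathcal W(p)$, and a distribution $\mu$ on the low points such that*
$$\mu\{x:h_I(x)<1/8\}\le1/D\qquad\text{for all }I\subseteq\operatorname{supp}p .$$

*Proof.* Say that a probability distribution $\nu$ has *level $t$* if $\nu\le(8D)^t\mu_0$ pointwise. We first show that $\mathcal W(p)\neq\emptyset$ when $p$ is the mean of a distribution $\nu$ of level $t\le t_0$.

If $2p$ dominates no convex combination of high points, separation gives an admissible $c$ with $c'p<1/2$. By Markov's inequality, $c$ covers $\nu$-probability at least $1/2$, and hence $\mu_0$-probability at least $1/\Lambda$. This is excluded. So there is a random high set with marginals at most $2p$. Restricting a worst-case scenario to this set and scaling it down to sum $R$ gives the required random element of $\mathcal Z$.

For such $p$, define the potential
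$$\Psi(p)=\max_{w\in\mathcal W(p)}\ \sum_{i:w_i>0}w_i\ln\frac{\sqrt{p_i}}{w_i}.$$
Since $w_i\le2\sqrt{p_i}$, we have $\Psi(p)\ge-\ln2$. Jensen's inequality gives $\Psi(p)\le\ln n$.

Suppose that the lemma is false. Let $\nu$ have level $t<t_0$ and mean $p$, and let $w$ attain $\Psi(p)$. We find a distribution of level $t+1$ whose potential is smaller by at least $\frac12\ln2$.

Remove mass from $\nu$ in $7D$ rounds. In each round the remaining mass is at least $1/8$, and the normalized remainder does not satisfy the lemma with $p$ and $w$. Hence we can remove a submeasure of mass exactly $1/(8D)$ supported on one of the sets $\{h_I<1/8\}$. The removed parts and the final remainder, of mass $1/8$, express $\nu$ as a mixture $\sum_k\eta_k\nu^k$ of distributions of level $t+1$.

Let $p^k$ be the mean of $\nu^k$, and put $r^k_i=p^k_i/p_i$ for $i\in\operatorname{supp}p$. By (5),
$$\sum_{k,i}\eta_kw_i\min\{1,r^k_i\}\le\tfrac18+\tfrac18,\qquad\text{while}\qquad\sum_{k,i}\eta_kw_i(1+r^k_i)=2 .$$
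Since $r\le\min\{1,r\}(1+r)$ for $r\geq0$, the Cauchy–Schwarz inequality yields
$$\sum_{k,i}\eta_kw_i\sqrt{r^k_i}\le1/\sqrt2.\tag{6}$$

Let $w^k$ attain $\Psi(p^k)$. By (4), $\bar w=\sum_k\eta_kw^k$ belongs to $\mathcal W(p)$. As for information projections [9], the derivative of the objective at $w$ in the direction $\bar w-w$ is nonpositive. This forces $\operatorname{supp}\bar w\subseteq\operatorname{supp}w$, since otherwise the derivative is $+\infty$, and it gives
$$\sum_i\bar w_i\ln\frac{\sqrt{p_i}}{w_i}\le\Psi(p).$$
By Jensen's inequality and (6),
$$\sum_k\eta_k\Psi(p^k)-\Psi(p)\le\sum_{k,i:\,w_i^k>0}\eta_kw^k_i\ln\frac{w_i\sqrt{r^k_i}}{w^k_i}\le-\tfrac12\ln2 .$$
So some $\nu^k$ gives the claimed decrease. Starting from $\mu_0$ and repeating $t_0$ times lowers the potential by more than $\ln(2n)$, which is impossible. □

### 3.2. A short list of solutions

**Lemma 3.** *There are points $b^1,\dots,b^K\in\{0,1\}^n$ and a set $W\subseteq\{0,1\}^n$ with the following properties.*

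1. *$f(b^j)\le\tau$ for all $j$, and $f\ge G$ on $W$.*
2. *$W$ is a union of at most $2n+1$ sets $\{x\in\{0,1\}^n:d'x\ge nG\}$ with $d\in\{0,\dots,n\}^n$. Its convex hull has a formulation of size $O(n^4)$.*
3. *For every probability vector $\pi\in\mathbb R^K$ with entries at most $1/(2n)$, the vector $\frac1{2T}\sum_j\pi_jb^j$ dominates a point of $\operatorname{conv}(W)$.*

*Proof.* Take $p,w,\mu$ from Lemma 2. Choose the $b^j$ independently, each as the union of $\tau$ independent samples from $\mu$. Then $f(b^j)\le\tau$, and monotonicity gives $\Pr[h_I(b^j)<1/8]\le1/K$. For fixed $I$, this event occurs for $n+1$ or more indices $j$ with probability at most $1/(n+1)!<2^{-n}$. Fix an outcome in which it occurs for at most $n$ indices for every $I$.

Let $u$ be a random vector that represents $w$. By Carathéodory's theorem, applied to the pairs $(u,\operatorname{supp}u)\in\mathbb R^{2n}$, we may assume that $u$ takes at most $2n+1$ values. If $u_i>0$, then $i$ belongs to a low point, so $u_i\le f(e_i)\le1$. Put
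$$W=\bigcup_u\{x\in\{0,1\}^n:\lfloor nu\rfloor'x\ge nG\}.$$
On $W$ we have $f(x)\ge u'x\ge G$ for some $u$. The convex hull of each set in the union is a projection of the path polytope of the acyclic network that records partial sums. This network has $O(n^3)$ arcs. Properties 1 and 2 follow.

For property 3, let $\bar b=\sum_j\pi_jb^j$. For each $I$, at least half the mass of $\pi$ is on points with $h_I\ge1/8$, so $h_I(\bar b)\ge1/16$. Put $r_i=\min\{1,\bar b_i/p_i\}$ on $\operatorname{supp}p$ and $r_i=0$ elsewhere. By (5), $\mathbb E[u'r]\ge R/16$. Since $u'r\le R$, the event $u'r\ge R/32$ has probability at least $1/32$.

Condition on this event, so that $\Pr[u_i>0]\le64p_i$. Define $y_i=r_i/(128T)$ if $u_i>0$, and $y_i=0$ otherwise. Then
$$\mathbb E[y]\le\bar b/(2T)\qquad\text{and}\qquad u'y\ge G+2 .$$

It remains to show that $y\in\operatorname{conv}(W)$. Each vertex of $\{x\in[0,1]^n:u'x=u'y\}$ has at most one fractional coordinate. As $u\le\mathbf 1$, it follows that $y$ is a convex combination of 0–1 points with $u'x\ge G+1$. These satisfy $\lfloor nu\rfloor'x\ge nG$. □

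### 3.3. A tight formulation of the nominal problem

Consider the complete $T$-partite graph with vertices $(t,j)\in[1,T]\times[1,K]$, and introduce a variable $z_e$ for each edge. For $J=(j_1,\dots,j_T)\in[1,K]^T$, let $z(J)$ be the edge vector of the clique $\{(t,j_t):t\in[1,T]\}$, and let $x(J)=b^{j_1}\cup\dots\cup b^{j_T}$. Thus $f(x(J))\le T\tau$.

Let $\mathcal F^*$ consist of all 0–1 vectors that dominate a point of
$$\{(x(J),z(J)):J\in[1,K]^T\}\ \cup\ (W\times\{0\}).$$
There are $K^T$ cliques, but a linear program need not describe their convex hull. Mixtures that use many vertices in some part can be replaced by points of $W$. The remaining mixtures can be resolved by hashing, a device used for extended formulations in [12].

**Lemma 4.** *$\mathcal F^*$ has a tight formulation of size $K^4$.*

*Proof.* Let $\mathcal B$ be the polytope of all $(\lambda,x,z)$ with coordinates in $[0,1]$ that satisfy
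$$\sum_j\lambda_{tj}=1,\qquad x\ge\sum_j\lambda_{tj}b^j\qquad(t\in[1,T]),$$
$$z_e\ge\lambda_{tj}+\lambda_{\bar t\bar j}-1\qquad\text{for each edge }e=\{(t,j),(\bar t,\bar j)\}.$$
Let $M=\lceil2Tn^2\log K\rceil$. For each of the first $M$ primes $q$ and each $\sigma\in\mathbb Z_q^T$, let $\mathcal B_{q,\sigma}$ be the face of $\mathcal B$ on which $\lambda_{tj}=0$ whenever $j\not\equiv\sigma_t\pmod q$. Put
$$\mathcal P=\bigcap_q\operatorname{conv}\Big(\bigcup_\sigma\mathcal B_{q,\sigma}\Big).$$
The projection of $\mathcal P$ contains every $(x(J),z(J))$.

*Claim.* If $(\lambda,x,z)\in\mathcal P$, then $(x,z)$ dominates a point of $\operatorname{conv}(\mathcal F^*)$.

Let $\theta_t$ be the $2n$-th largest entry of $\lambda_t$. Put $\nu_{tj}=\min\{\lambda_{tj},\theta_t\}$ and $m_t=\sum_j\nu_{tj}$, so that $m_t\ge2n\theta_t$. Let $m=m_{t^*}$ be the largest of the $m_t$.

Call $j$ *heavy for $t$* if $\lambda_{tj}>\theta_t$. Each $t$ has fewer than $2n$ heavy indices, and the difference of two indices has at most $\log K$ prime divisors. Hence for one of our primes $q$, the heavy indices of each $t$ are distinct modulo $q$. For this prime, write
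$$(\lambda,x,z)=\sum_\sigma\eta_\sigma(\lambda^\sigma,x^\sigma,z^\sigma)$$
as a convex combination of points of the faces $\mathcal B_{q,\sigma}$, with all $\eta_\sigma>0$. With the convention $0/0=0$, define
$$\nu^\sigma_{tj}=\lambda^\sigma_{tj}\frac{\nu_{tj}}{\lambda_{tj}},\qquad\varepsilon_\sigma=\sum_{t,j}\nu^\sigma_{tj},\qquad y^\sigma=\sum_j\nu^\sigma_{t^*j}b^j .$$
Then $\sum_\sigma\eta_\sigma\varepsilon_\sigma\le Tm$, $y^\sigma\le x^\sigma$ and $y^\sigma\le\varepsilon_\sigma\mathbf 1$. Also $\nu^\sigma_{tj}=\lambda^\sigma_{tj}$ unless $j$ is heavy for $t$.

Suppose that $\varepsilon_\sigma<1/2$. Then each $t$ has exactly one heavy index $j_t\equiv\sigma_t$, and $\sum_t(1-\lambda^\sigma_{tj_t})\le\varepsilon_\sigma$. For $J_\sigma=(j_1,\dots,j_T)$, the constraints of $\mathcal B$ give
$$(x^\sigma,z^\sigma)\ge(1-\varepsilon_\sigma)\,(x(J_\sigma),z(J_\sigma)).$$
Using $y^\sigma\le\varepsilon_\sigma\mathbf 1$ on the support of $x(J_\sigma)$, and $y^\sigma\le x^\sigma$ outside it, we obtain
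$$(x^\sigma,z^\sigma)\ge(1-2\varepsilon_\sigma)^+(x(J_\sigma),z(J_\sigma))+(y^\sigma,0).\tag{7}$$
If $\varepsilon_\sigma\ge1/2$, then (7) holds with any $J_\sigma$.

Average (7) with weights $\eta_\sigma$. The clique points receive total weight at least $1-2Tm$, and the last term becomes $(\sum_j\nu_{t^*j}b^j,0)$. If $m=0$, we are done. Otherwise $\nu_{t^*}/m$ is a probability vector with entries at most $1/(2n)$. By Lemma 3, the last term dominates $2Tm$ times a point of $\operatorname{conv}(W)\times\{0\}$. This supplies the missing weight and proves the claim.

Since $\mathcal F^*$ is closed upward in the cube, so is its convex hull. By the claim, $\operatorname{conv}(\mathcal F^*)$ consists of the points of the unit cube that dominate a point of
$$\operatorname{conv}\big(\operatorname{proj}_{x,z}\mathcal P\ \cup\ (W\times\{0\})\big).$$
The $M$-th prime is at most $M^2$, so by (3) there are at most $M^{2T+1}\le K$ pairs $(q,\sigma)$. The total size is $O(T^2K^3+n^4)$, which is at most $K^4$. □

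### 3.4. A lower bound for cliques

For a coloring $\chi:[1,T]\times[1,K]\to[1,T-1]$, let $N(J,\chi)\ge1$ be the number of monochromatic edges of the clique $J$. Cliques and colorings are the test objects of Razborov [19]. The next proof follows the method of Kothari, Meka and Raghavendra [14], with a partition as in [11]. We give it in full because we need constant $T$ and small $\varepsilon$.

A function $g$ on a uniform product space $[1,A]^V$ has an orthogonal (Efron–Stein) expansion $g=\sum_{S\subseteq V}g_S$. Here $g_S$ depends only on the coordinates in $S$, has mean zero in each of them, and satisfies $\|g_S\|_\infty\le2^{|S|}\|g\|_\infty$. The general hypercontractivity theorem [16, Chapter 10] implies that for real $k>2$,
$$\sum_S(kA)^{-|S|}\|g_S\|_2^2\le\|g\|^2_{k/(k-1)} .$$
If $0\le g\le1$ has mean $m$, then $\|g\|_{k/(k-1)}\le m^{1-1/k}\le2(m+2^{-k})$. Therefore
$$\Big(\sum_{|S|=l}\|g_S\|_2^2\Big)^{1/2}\le2(m+2^{-k})(kA)^{l/2}.\tag{8}$$

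**Lemma 5.** *Let $d=\lfloor(T-1)/2\rfloor$ and $0<\varepsilon\le1$. Under (3), the matrix with entries $N(J,\chi)-\varepsilon$ has nonnegative rank at least $\varepsilon K^{d/5}/(T^26^{T+1})$.*

*Proof.* Let $A=T-1$. For a function $g$ on $[1,A]^T$, let $\tilde{\mathbb E}g$ be the sum, over $|S|\le T-1$, of the average of $g_S$ over injective assignments to $S$. If $g$ depends on at most $T-1$ coordinates, then $\tilde{\mathbb E}g$ is its average over injective assignments to these coordinates. In general $|\tilde{\mathbb E}g|\le3^T\|g\|_\infty$.

For a matrix $\Phi$, let $\Phi^\downarrow(\omega)$ be its expectation when $J$ is uniform and $\chi$ is uniform subject to $\chi(t,j_t)=\omega_t$ for all $t$. Define the linear functional $\mathcal L(\Phi)=\tilde{\mathbb E}\Phi^\downarrow$. The function $N^\downarrow$ counts pairs of equal coordinates, so $\mathcal L(N-\varepsilon)=-\varepsilon$. Every term of a nonnegative factorization of $N-\varepsilon$ has entries at most $T^2$. It therefore suffices to prove
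$$\mathcal L\big(\alpha(J)\beta(\chi)\big)\ge-6^{T+1}K^{-d/5}\tag{9}$$
for all $\alpha,\beta$ with values in $[0,1]$. By linearity we may take $\alpha$ to be the indicator of a set of cliques.

Partition this set as follows. While the remaining set has density at least $K^{-d/2}$ in $[1,K]^T$, choose a maximal $I\subseteq[1,T]$ such that some value of $J_I$ is taken by at least a $K^{-|I|/2}$ fraction of it. The density bound forces $|I|\le d$. Remove the cliques with this value as one piece. By maximality, the uniform distribution $\nu$ on the piece satisfies
$$\nu(J_S)\le K^{-|S|/2}\quad\text{for every }S\text{ disjoint from }I\text{ and every value of }J_S.\tag{10}$$
The final remainder contributes at least $-3^TK^{-d/2}$ to the left side of (9).

Fix a piece. For $\kappa\in[1,A]^I$, let $\beta^\kappa$ be $\beta$ with the colors of the vertices $(t,j_t)$, $t\in I$, fixed to $\kappa$. Let $m_\kappa$ be its mean. The piece contributes its density times $\tilde{\mathbb E}g$, where
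$$g(\omega)=\sum_\kappa\mathbf 1[\omega_I=\kappa]\Big(m_\kappa+\sum_{\emptyset\ne S\subseteq[1,T]\setminus I}g^{\kappa,S}(\omega_S)\Big),\qquad g^{\kappa,S}=\sum_{J_S}\nu(J_S)\,\beta^\kappa_{\{(t,j_t):t\in S\}} .$$
Apply the Cauchy–Schwarz inequality to the last sum. Then use (10), the bound $\|\cdot\|_\infty\le A^{|S|/2}\|\cdot\|_2$ on $[1,A]^S$, and (8) with $k=T\log K$. By (3),
$$\|g^{\kappa,S}\|_\infty\le2(m_\kappa+K^{-T})\big(A\sqrt k\,K^{-1/4}\big)^{|S|}\le2(m_\kappa+K^{-T})K^{-|S|/5}.$$

Each term with $|S|\le d$ depends on at most $2d\le T-1$ coordinates, so $\tilde{\mathbb E}$ acts on it as a true expectation. Moreover, $2\sum_{S\ne\emptyset}K^{-|S|/5}\le1$. These terms and the terms $m_\kappa$ together contribute at least
$$\sum_\kappa\tilde{\mathbb E}\,\mathbf 1[\omega_I=\kappa]\,\big(m_\kappa-(m_\kappa+K^{-T})\big)=-K^{-T}.$$
The terms with $|S|>d$ sum to a function bounded by $4\cdot2^TK^{-d/5}$, and contribute at least $-4\cdot6^TK^{-d/5}$. The densities of the pieces sum to at most 1, and (9) follows. □

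### 3.5. Incorporating the uncertainty set

**Theorem 1.** *Let $\mathcal U\subseteq\mathbb R^n_+$ be nonempty and compact. Let $\rho\ge1$, and let integers $T\ge10$, $\tau\ge1$, $D\ge2$ satisfy (3). Then at least one of the following holds.*

1. *$\mathcal U$ has a decomposition of ratio $2^{17}T^2\tau\rho$ and length $D^{O(\log n)}$, with an absolute constant in the exponent.*
2. *Some nominal set has a tight formulation of size $K^4$, while each of its $\rho$-tight robust formulations has at least $K^{T/10-1}$ inequalities.*

*Proof.* The single function $\sum_if(e_i)x_i$ is a decomposition of ratio $n$, so we may assume $\rho\le n$. If the hypothesis of Lemma 1 holds, we obtain alternative 1. Otherwise take $\mathcal F^*$, which has a tight formulation of size $K^4$ by Lemma 4. Consider a $\rho$-tight robust formulation of size $S$, describing a polyhedron $\mathcal Q$.

For a coloring $\chi$, let $a^\chi$ put cost $G$ on monochromatic edges and cost zero on all other variables. Every point of $\mathcal F^*$ either has $x\in W$ or contains a monochromatic edge. Hence $\operatorname{opt}(a^\chi)\ge G$, and the inequality
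$$(a^\chi)'v+\xi\ge G/\rho=2T\tau$$
is valid for $\mathcal Q$. Its slack at the point $(x(J),z(J),f(x(J)))$ is $GN(J,\chi)+f(x(J))-2T\tau$.

Adding the nonnegative rank-one matrix $T\tau-f(x(J))$ gives $G\,(N-1/(2\rho))$. By Lemma 5 and (3),
$$S+2\ge\frac{K^{T/10-1/5}}{2nT^26^{T+1}}\ge K^{T/10-1}+2 .\qquad\square$$

We can now state the converse of Proposition 1.

**Theorem 2.** *Let $\mathcal U\subseteq\mathbb R^n_+$ be nonempty and compact, let $B\ge n$ and $\rho\geq1$, and let $C$ be a positive integer. Suppose that every nominal set with a tight formulation of size $s$ has a $\rho$-tight robust formulation of size $(Bs)^C$. Then for every integer $\tau\ge1$, the set $\mathcal U$ has a decomposition with*
$$\text{ratio }O(C^2\tau\rho)\qquad\text{and length }n^{O(1+C\log(BC)/\tau)}.$$
*The implied constants are absolute.*

*Proof.* Apply Theorem 1 with $T=50C+11$ and $D=\lceil(BT)^{c_0T/\tau}\rceil$. Then $K\ge B$, so $(BK^4)^C\le K^{5C}<K^{T/10-1}$. This excludes alternative 2. □

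**Corollary 1.** *Let $\mathcal U_n\subseteq\mathbb R^n_+$ be a family of nonempty compact sets, and let $\rho=\rho(n)\ge1$. Let $s$ denote the size of a tight nominal formulation.*

1. *If all nominal sets have $\rho$-tight robust formulations of size $(ns)^{O(1)}$, then there are decompositions of ratio $O(\rho)$ and length $n^{O(\log n)}$. There are also decompositions of ratio $O(\rho\log n)$ and length $n^{O(1)}$.*
2. *All nominal sets have $O(\rho)$-tight robust formulations of size $2^{\operatorname{polylog}n}s^{O(1)}$ if and only if there are decompositions of ratio $O(\rho)$ and length $2^{\operatorname{polylog}n}$.*

*Proof.* For part 1, take $B=n$ with $\tau=1$ and with $\tau=\lceil\log n\rceil$. For part 2, take $B=2^{\operatorname{polylog}n}$ and $\tau=1$, and use Proposition 1 for the other direction. □

The same nominal sets limit all polynomial algorithms, provided that cliques are hard to detect. We use a nonuniform version of the usual assumption on fixed-size cliques:

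**(A)** For every $c$ there is $T\ge10$ such that, for all large $K$, no Boolean circuit of size $K^c$ decides whether a $T$-partite graph with parts of size $K$ contains a $T$-clique.

**Theorem 3.** *Assume (A), and let $\mathcal U_n$ be as in Corollary 1. Suppose that a polynomial-time algorithm, given a rational tight formulation of any nominal set and a rational $a\ge0$, returns a $\rho(n)$-approximate solution of (1) for $\mathcal U_n$. Then $\mathcal U_n$ has a decomposition of ratio $O(\rho(n))$ and length $n^{O(\log n)}$.*

*Proof.* We may take $\rho$ to be an integer with $\rho\le n$. For a constant $T$ chosen below, let $\tau=1$ and $D=K=(nT)^{c_0T}$. If alternative 1 of Theorem 1 fails, then $\mathcal F^*$ exists. Its formulation in Lemma 4 has encoding length $K^{O(1)}$, with an exponent independent of $T$.

Given a $T$-partite graph, put cost $G$ on its non-edges and zero elsewhere. If the graph has a $T$-clique, the algorithm returns a point of cost at most $\rho T\tau<G$. This point uses no non-edge and has $x\notin W$. If the graph has no $T$-clique, no point of $\mathcal F^*$ has both properties. Both are easy to test by Lemma 3.

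Building the formulation and $W$ into a circuit, we decide the clique problem in size $K^c$, with $c$ independent of $T$. For the $T$ supplied by (A), this can happen for only finitely many $n$. □

## 4. Exact formulations without short decompositions

One might expect that exact formulations of polynomial size force a short decomposition of ratio 1. They do not. We place the complicated part of $f$ on a set whose large subsets are all hard for linear programs. A small nominal formulation can then expose only a few of its points at a time. Thus a lower bound on formulations serves to construct one.

**Theorem 4.** *For infinitely many $n$ there is a rational polytope $\mathcal U\subseteq\mathbb R^n_+$ with the following properties.*

1. *Every nominal set with a tight formulation of size $s$ has an exact robust formulation of size $(ns)^{O(1)}$.*
2. *Every decomposition of ratio 1 has length $2^{\Omega(\sqrt n)}$. Every deterministic algorithm that computes $\operatorname{opt}(a)$ for $a\ge0$, and accesses $\mathcal F$ only by linear optimization, makes $2^{\Omega(\sqrt n)}$ calls in the worst case.*

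We use the Sauer–Shelah lemma and two further results.

* There is $\delta>0$ such that, for infinitely many $k$, some code $\mathcal C\subseteq\{0,1\}^k$ defined by $O(k)$ parity checks of bounded weight has $2^{\Omega(k)}$ words and minimum distance at least $\delta k$ [20].
* The matrix $(|P\cap Q|-1)^2+1$, indexed by subsets $P,Q$ of a $d$-element set, has nonnegative rank $2^{\Omega(d)}$ [4].

Shattering is used in a related way in [17], and the random projection argument in Step 3 goes back to Dudley [10].

*Proof.* **Step 1: the uncertainty set.** Let $k$ be large, let $n=k+k^2$, and write $x=(y,Y)$. Put
$$H=\{(y,yy'):y\in\mathcal C\setminus\{0\}\}.$$
This set is defined by $O(k^2)$ clauses. Hence its complement in $\{0,1\}^n$ is a union of $O(k^2)$ subcubes.

Let $t=k(n+1)+2$. Take a uniformly random polynomial of degree less than $t$ over the field with $2^k$ elements, and let $q(y)$ be the first bit of its value at $y$. These bits are uniform and $t$-wise independent. Halfspaces cut at most $(|H|+1)^{n+1}\le2^{t-2}$ different subsets from $H$. So with probability at least $3/4$,
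$$\text{each such subset on which }q\equiv1\text{ has fewer than }t\text{ points.}\tag{11}$$
With probability at least $1/3$, we have $q=1$ on at least a quarter of $H$. Fix $q$ with both properties. It is computed by a circuit with $g=k^{O(1)}$ NAND gates. Define
$$\varepsilon=\frac1{2k(2^g+1)},\qquad\varphi(x)=\mathbf 1[x\in H]\,(1-\varepsilon q(y)),\qquad f(x)=n\,\mathbf 1[x\ne0]+\mathbf 1'x+\varphi(x),$$
$$\mathcal U=\{u\ge0:u'x\le f(x)\text{ for all }x\in\{0,1\}^n\}.$$

To see that $f$ is the worst-case cost for $\mathcal U$, take $x\ne0$ and $u=f(x)\,x/\mathbf 1'x$. If $\bar x$ strictly contains $x$, then $u'\bar x=f(x)\le f(\bar x)$. If $\bar x$ meets $x$ in $l$ elements with $0<l<\mathbf 1'x$, then
$$u'\bar x\le l+(n+1)(1-1/n)\le f(\bar x).$$
Thus $u\in\mathcal U$ and $u'x=f(x)$.

**Step 2: the lower bounds.** If an affine function $\ell$ satisfies $\ell\ge f$, then $q\equiv1$ on $\{x\in H:\ell(x)\le n+\mathbf 1'x+1-\varepsilon\}$. By (11), $\ell$ agrees with $f$ at fewer than $t$ points of $H$ with $q=1$. So a decomposition of ratio 1 has length at least $|H|/(4t)=2^{\Omega(\sqrt n)}$.

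For the oracle bound, append variables $z=\mathbf 1-x$ with unit costs, and give $x$ nominal cost zero. The objective on $H$ is then $2n+1-\varepsilon q$. Answer every call as if the feasible set were $H_0=\{x\in H:q(y)=0\}$, which is nonempty by (11). Again by (11), fewer than $t$ points of $H$ are strictly better than any one answer. After fewer than $|H|/(4t)$ calls, some point with $q=1$ can be added to $H_0$ without invalidating an answer. This changes the optimal value.

**Step 3: few points are exposed.** Let $\mathcal F$ have a tight formulation of size $s$. Let $A$ be an affine function with $A(v)\ge1-\varphi(x)$ on $\mathcal F$, and put
$$X=\{x:\ A(x,z)\le1/(2k)\text{ for some }(x,z)\in\mathcal F\}\subseteq H .$$
We claim that $|X|\le L$ for an integer $L=(s+2)^{O(1)}$, $L\ge2$, independent of $A$.

Suppose that the $y$-parts of $X$ shatter a set $E$ of $d$ coordinates. For $Q\subseteq E$, choose $v^Q\in\mathcal F$ with $A(v^Q)\le1/(2k)$ whose $y$-part meets $E$ in $Q$. For $P\subseteq E$, the affine function
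$$1-2\sum_{i\in P}y_i+\sum_{i,j\in P}Y_{ij}+2kA(v)$$
is nonnegative on $\mathcal F$. Indeed, the first three terms form a square on $H$, and $A\ge1$ outside $H$. Its value at $v^Q$ is $(|P\cap Q|-1)^2+2kA(v^Q)$. Adding $1-2kA(v^Q)\ge0$ and using [4] gives $d=O(\log(s+2))$.

Now let $m=|X|\ge2$. By the distance of the code, $l=\lceil(2/\delta)\ln m\rceil$ independent random coordinates of $y$ distinguish all points of $X$ with probability greater than $1/2$. Take $d$ as large as possible, so that $1\le d\le\log m\le l$. The Sauer–Shelah lemma on such coordinates gives $m\le(el/d)^d$. This implies $\ln m=O(d)$ and proves the claim.

The same sampling argument, with a union bound, gives a family $\mathcal I$ of at most $kL$ coordinate sets, each of size $O(\log L)$, such that any $L$ points of $H$ are distinguished by $y_I$ for some $I\in\mathcal I$.

**Step 4: the formulation.** On each of the faces $x=0$ and $x_i=1$ of $\operatorname{conv}(\mathcal F)$, the function $f-\varphi$ agrees with an affine function at the points of $\mathcal F$. These faces cover $\mathcal F$. By disjunction, it suffices to formulate
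$$\mathcal E=\operatorname{conv}\{(v,\xi):v\in\mathcal F,\ \xi\ge\varphi(x)\}$$
in size $(ns)^{O(1)}$, for an arbitrary $\mathcal F$ with a tight formulation of size $s$.

Replace each gate of the circuit for $q$ by the convex hull of its truth table. Let $\mathcal G$ be the projection of this system onto the input $y$ and the output $\beta$. The deviation of a gate from its value at a binary input $y^0$ is at most the sum of the deviations of its two inputs. Hence
$$\beta\le q(y^0)+2^g\|y-y^0\|_\infty\qquad\text{for all }(y,\beta)\in\mathcal G .\tag{12}$$
Define
$$\mathcal R=\bigcap_{I\in\mathcal I}\operatorname{conv}\Big(\bigcup_{\sigma\in\{0,1\}^I}\{(v,\beta):v\in\operatorname{conv}(\mathcal F),\ y_I=\sigma,\ (y,\beta)\in\mathcal G\}\Big).$$
Let $\mathcal Q$ be the convex hull of the union of the following sets:

* the set of $(v,\xi)$ with $\xi\ge1-\varepsilon\beta$ for some $(v,\beta)\in\mathcal R$;
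* the sets $\operatorname{conv}(\mathcal F_j)\times\mathbb R_+$, where $\mathcal F_j$ is the part of $\mathcal F$ whose $x$ lies in the $j$-th subcube of the complement of $H$.

Each $\operatorname{conv}(\mathcal F_j)$ is a face of $\operatorname{conv}(\mathcal F)$, so $\mathcal Q$ has a formulation of size $(ns)^{O(1)}$. It contains $\mathcal E$, and the sets of the second kind are contained in $\mathcal E$.

Over $\operatorname{conv}(\mathcal F)$, the polyhedron $\mathcal E$ is described by the inequalities $\xi\ge1-A(v)$, with $A$ as in Step 3. It remains to show that $A(v)\ge\varepsilon\beta$ on $\mathcal R$. Choose $I\in\mathcal I$ that distinguishes the points of the corresponding set $X$. By linearity we may assume that $(v,\beta)$ belongs to the set indexed by this $I$ and a single $\sigma$. Then $v$ is a mixture of points of $\mathcal F$ with $y_I=\sigma$.

If no point of $X$ has $y_I=\sigma$, then $A(v)\ge1/(2k)\ge\varepsilon\beta$. Otherwise there is exactly one such point $x^0=(y^0,Y^0)$. Let $\theta$ be the weight in the mixture of the points with $x\ne x^0$. Then $\|y-y^0\|_\infty\le\theta$, and (12) gives
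$$A(v)\ge(1-\theta)\,\varepsilon q(y^0)+\frac\theta{2k}\ge\varepsilon\big(q(y^0)+2^g\theta\big)\ge\varepsilon\beta .$$
Thus $\mathcal Q=\mathcal E$. □

## 5. Conclusion

For nonnegative cost uncertainty, strong robust formulations that are polynomial in the nominal size exist for all 0–1 problems essentially when the worst-case cost is close to a minimum of few affine functions. The equivalence holds up to a constant factor in strength and quasi-polynomial dependence on the number of uncertain coefficients. It fails for exact formulations, where a nominal linear program can be exponentially more useful than a nominal oracle.

Two quantitative questions remain. We do not know whether ratio $O(\rho)$ and polynomial length can be achieved together in Corollary 1. Also, Theorem 4 rules out only a converse with no loss, and leaves open whether our constant factor can be reduced to $1+\varepsilon$ for every fixed $\varepsilon>0$.
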